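# A short proof of the coherency theorem for P-log

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherency theorem of Baral, Gelfond and Rushton says that, in a causally ordered and unitary P-log program, the causal probabilities written by the programmer equal the corresponding conditional probabilities. This paper gives a short, self-contained proof, in the original setting of finite programs. We sample a possible world one subprogram at a time, and two lemmas replace the original theory of tableaux.

The printed statement needs repair. We use the leveling conditions on which the original proof relies. For a program with observations or actions, we place the hypotheses on the program obtained by deleting them, and assume that the whole program has a probability function. Examples show that the statement is false without these repairs.

## 1 Introduction

The aim of this paper is to prove the main theorem about P-log by a direct argument. P-log was defined by Baral, Gelfond and Rushton (2009), cited below as BGR. The logical rules of a program determine its possible worlds, and its probability atoms give these worlds weights. The program is *coherent* if each probability atom is a true statement about the resulting distribution. Theorem 1 of BGR gives a sufficient condition: the program should be *causally ordered* and *unitary*.

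To see the idea of our proof, consider the following program with Boolean attributes $a,b,q$:

$$random(a).\quad q\leftarrow not\ a.\quad random(b)\leftarrow q.\quad pr(a)=1/3.\quad pr(b\mid_c q)=1/4.$$

Its first two rules have the worlds $\{a\}$ and $\{\neg a,q\}$. Choose between them with probabilities $1/3$ and $2/3$, and then add the third rule. The first world stays as it is. The second has two extensions, and we choose the one containing $b$ with probability $1/4$. Each final world is reached with probability equal to its weight. Moreover, $q$ is settled before $b$ is chosen, so $P(b\mid q)=1/4$.

We show that this argument works in general. The states of the process are possible worlds of subprograms, so whether a rule applies can be read off the current state. This makes the tableau theory of BGR unnecessary. That theory comprises fourteen definitions, nine lemmas, two propositions and an auxiliary theorem.

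Read literally, the printed theorem has counterexamples. We therefore prove it under the hypotheses that its original proof uses. These strengthen the printed leveling conditions and, when observations or actions are present, concern the program without them. Section 4.3 lists every difference.

Sections 2 and 3 recall the language. Section 4 states the results, Section 5 discusses earlier work, and Section 6 concludes. The complete proof is in Appendix I.

## 2 Syntax

All programs are finite and ground. A program declares *attribute terms* $a,b,\dots$, each with a finite nonempty range. The *literals of* $a$ are the atoms $a=y$ and their negations $a\ne y$, for $y$ in the range of $a$. For Boolean $a$ we abbreviate $a=true$ and $a=false$ to $a$ and $\neg a$. An *extended literal* has the form $l$ or $not\ l$, where $l$ is a literal.

Besides declarations, there are four kinds of statements. Below, $B$ and $K$ are sets of extended literals.

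**(i) Regular rules** $l\leftarrow B$, where the head may be empty.

**(ii) Selection rules** $[r]\ random(a:\{X:p(X)\})\leftarrow K$. The term $a$ is then called *random*, and $K$ is the *premise* of $r$. The head of $r$ consists of all atoms $a=y$. Its body consists of the literals occurring in $K$ and all atoms $p(y)$. If the set term is omitted, all conditions on $p$ below are dropped.

**(iii) Probability atoms** $pr_r(a=y\mid_c B)=v$, where $r$ is a selection rule for $a$ and $v\in[0,1]$. The head is $a=y$ and the body is $B$.

**(iv) Observations** $obs(l)$ and **actions** $do(a=y)$. The latter is an action *on* $a$.

## 3 Semantics

### 3.1 Possible worlds

A set $W$ of literals satisfies $l$ if $l\in W$, and satisfies $not\ l$ if $l\notin W$. It is a *model* of a disjunctive logic program $Q$ if it contains a head literal of every rule whose body it satisfies. To form the *reduct* $Q^W$, delete the rules containing some $not\ l$ with $l\in W$, and then delete all remaining expressions $not\ l$. An *answer set* of $Q$ is a consistent set $W$ that is a minimal model of $Q^W$ (Gelfond and Lifschitz 1991). Adding a *constraint*, that is, a rule with empty head, just discards the answer sets that violate it.

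The translation $\tau(\Pi)$ of a P-log program $\Pi$ consists of:

1. the regular rules of $\Pi$;
2. the *uniqueness rules* $a\ne y\leftarrow a=z$, for all $a$ and all distinct $y,z$ in its range;
3. for each selection rule for a term $a$ with range $\{y_1,\dots,y_k\}$, provided $\Pi$ has no action on $a$, the rules
$$a=y_1\ \mathit{or}\ \dots\ \mathit{or}\ a=y_k\leftarrow K,\qquad\quad \leftarrow a=y_j,\ not\ p(y_j),\ K\quad(1\le j\le k);\tag{1}$$
4. the constraint $\leftarrow not\ l$ for each $obs(l)$, and the fact $a=y$ for each $do(a=y)$.

The translation in BGR also carries sort, $obs$, $do$ and $intervene$ atoms. Their truth values are the same in all answer sets, and we have evaluated them away. We read $obs(not\ l)$ as $\leftarrow l$, and write $obs(B)$ for the observations of all members of $B$.

**Definition 1 [Possible worlds].** The *possible worlds*, or simply *worlds*, of $\Pi$ are the answer sets of $\tau(\Pi)$. □

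By the uniqueness rules, a world gives each attribute term at most one value.

### 3.2 Probabilities

As in BGR, we consider only programs whose worlds $W$ meet the following conditions.

- **(C1)** For each $a$, the world $W$ satisfies the premise of at most one selection rule for $a$.
- **(C2)** If $W$ satisfies the premise of $r$, then for each $y$ it satisfies the body of at most one atom $pr_r(a=y\mid_c B)=v$.
- **(C3)** If $W$ satisfies the premise of $r$ and the body of such an atom, and there is no action on $a$, then $p(y)\in W$.

**Definition 2 [Possible outcomes].** For a set $W$ of literals, $Y(W,a)$ is the set of values $y$ of $a$ such that, for some selection rule for $a$, the set $W$ satisfies the premise and contains $p(y)$. The term $a$ is *active* in $W$ if $Y(W,a)\neq\emptyset$. □

Let $a$ be active in a world $W$, through the rule $r$. The *causal probabilities* $P(W,a=y)$, for $y\in Y(W,a)$, are defined as follows. If there is no action on $a$ and $W$ satisfies the body of an atom $pr_r(a=y\mid_c B)=v$, then $y$ is *assigned* the probability $v$. The unassigned outcomes share equally the difference between $1$ and the sum of the assigned probabilities.

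**Definition 3 [Measure].** The *weight* of a world $W$ is
$$\hat\mu(W)=\prod_{(a=y)\in W,\ y\in Y(W,a)}P(W,a=y).$$
If the total weight is nonzero, then $P_\Pi$ is *defined*, and $P_\Pi(B)$ is the weight of the worlds satisfying $B$ divided by the total weight. □

**Definition 4 [Coherency].** Let $\Pi'$ be $\Pi$ without its observations and actions. The program $\Pi$ is *coherent* if $P_\Pi$ is defined and, for every selection rule $r$ with premise $K$ and every atom $pr_r(a=y\mid_c B)=v$ with $P_{\Pi'}(B\cup K)\ne0$,
$$P_{\Pi'\cup obs(B)\cup obs(K)}(a=y)=v.\qquad\square$$

## 4 Sufficient conditions for coherency

### 4.1 Causally ordered programs

*Dependency* between literals is the least reflexive and transitive relation under which each head literal depends on each body literal of the same regular rule, selection rule, probability atom or uniqueness rule. A term $b$ depends on a term $a$ if some literal of $b$ depends on some literal of $a$.

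**Definition 5 [Strict probabilistic leveling].** A *strict probabilistic leveling* gives each attribute term $a$, and each of its literals, a rank $|a|\in\mathbb N$ such that:

1. distinct random terms have distinct ranks;
2. the body literals of the selection rules and probability atoms for $a$ have rank less than $|a|$;
3. if $a$ is random and $b$ depends on $a$, then $|b|\ge|a|$. □

List the random terms as $a_1,\dots,a_n$ by increasing rank. For $1\le i\le n+1$, let $L_i$ be the set of literals that depend on no literal of $a_i,\dots,a_n$. Let $\Pi_i$ consist of the declarations of $\Pi$ together with those regular rules, selection rules, observations and actions whose literals all lie in $L_i$. Thus $L_1\subseteq\dots\subseteq L_{n+1}$, the last set contains every literal, and $\Pi_{n+1}$ has the same worlds as $\Pi$.

**Definition 6 [Causally ordered program].** The program $\Pi$ is *causally ordered* if it has a strict probabilistic leveling for which $\Pi_1$ has exactly one world and the following hold for every $i\le n$ and every world $V$ of $\Pi_i$:

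- if $y\in Y(V,a_i)$, then $V\cup\Pi_{i+1}\cup\{obs(a_i=y)\}$ has exactly one world;
- if $a_i$ is not active in $V$, then $V\cup\Pi_{i+1}$ has exactly one world.

Here the literals of $V$ are added as facts. □

### 4.2 Unitary programs and the main results

**Definition 7 [Unitary program].** The program $\Pi$ is *unitary* if the following holds whenever a world $W$ satisfies the premise of a selection rule $r$ for a term $a$. The values of the $pr_r$-atoms whose bodies hold in $W$ sum to at most $1$, and they sum to exactly $1$ if these atoms cover every outcome in $Y(W,a)$. □

BGR state the same condition for *scenarios*, which are classes of worlds sharing these data.

**Theorem 1 [Causal probabilities are conditional probabilities].** Let $\Pi$ be causally ordered and unitary, possibly with observations and actions. Then the weights of its worlds sum to $1$, so $P_\Pi$ is defined. If $r$ is a selection rule with premise $K$, the atom $pr_r(a=y\mid_c B)=v$ belongs to $\Pi$, and $\Pi$ has no action on $a$, then
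$$P_\Pi(B\cup K\cup\{a=y\})=v\,P_\Pi(B\cup K).\tag{2}$$

**Theorem 2 [Coherency].** Every causally ordered, unitary program without observations and actions is coherent. More generally, a program $\Pi$ is coherent whenever $\Pi'$ is causally ordered and unitary and $P_\Pi$ is defined.

By Theorem 1, the last hypothesis is automatic if $\Pi$ is itself causally ordered and unitary.

### 4.3 Differences from the printed statement

We compare with the arXiv text of BGR. There the inequalities corresponding to clause 2 of Definition 5 point the other way. This is a misprint, as the leveling given there for the Monty Hall program shows.

There are three further differences. For each we give a unitary, incoherent program that would satisfy the hypotheses if that one change were undone. Attributes are Boolean unless stated otherwise.

**Example 1 [Clause 3 must cover random terms].** BGR impose clause 3 only for non-random $b$. Consider
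$$random(a).\quad random(b).\quad a\leftarrow b.\quad \neg a\leftarrow\neg b.\quad pr(a)=1/2.\quad pr(b)=1/3.$$
Take $|a|=0$ and $|b|=1$. Both atoms of $a$ depend on $b$, so $\Pi_1$ and $\Pi_2$ have no rules. BGR test whether $a$ is active using only the rules of $\Pi_2$, so it is inactive. Each value of $b$ then gives exactly one world. The two worlds have weights $1/6$ and $1/3$, and $P_\Pi(a)=1/3\neq1/2$. □

**Example 2 [Dependency must include the uniqueness rules].** BGR define dependency using only the statements of $\Pi$. Let $f$ have range $\{1,2\}$, and consider
$$random(a).\quad f=1\leftarrow a.\quad q\leftarrow f\ne2.\quad pr(a\mid_c q)=1/2.$$
Without the uniqueness rules, $q$ does not depend on $a$, so we may take $|q|=0$ and $|a|=|f|=1$. The only world of $\Pi_1$ is empty, and each value of $a$ gives exactly one world. But $q$ holds exactly when $a$ does, so $P_\Pi(a\mid q)=1$. □

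**Example 3 [The hypotheses must concern $\Pi'$].** The printed theorem assumes only that $\Pi$ is causally ordered and unitary. This is true of
$$random(a).\quad a\leftarrow not\ b.\quad pr(a)=1/2.\quad do(b).$$
However, $P_{\Pi'}(a)=1$. Observations cause the same problem. If $do(b)$ is replaced by $b\leftarrow not\ c$, $c\leftarrow not\ b$ and $obs(b)$, the program remains causally ordered and $P_{\Pi'}(a)=2/3$. □

The original proof uses all three changes. It places each selection rule at the level of its own term, and it treats each $L_i$ as a splitting set. It also passes through Theorem 3 of BGR, which requires a tableau for $\Pi'$ and assumes that $P_\Pi$ is defined.

Our proof uses the leveling only through properties (L1) and (L2) of Appendix I. It therefore also applies to the sets $L_i$ as originally defined, whenever they have these two properties.

## 5 Relation with other work

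### 5.1 The proof by tableaux

The proof in BGR builds a tree whose nodes record only the outcomes of random selections. To expand a node, one must decide which other literals are *guaranteed* by, or *compatible* with, those outcomes over all worlds of a program. Several lemmas transfer these notions between the subprograms $\Pi_i$. A separate theorem then computes conditional probabilities by summing over suitable sets of ancestors in the tree.

Our process runs through essentially the same tree. The picture of building a world by successive experiments is due to BGR, as is the use of splitting along the $\Pi_i$. The simplification lies in taking the worlds of the $\Pi_i$ as the states and deciding $a_i$ at step $i$ in every run. There is then nothing to transfer between programs, and the conditional probability is obtained from a single step. We neither use nor reprove the general tableau criterion of BGR.

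### 5.2 Other approaches

Our Lemma 1 is a variant of the splitting set theorem of Lifschitz and Turner (1994). We prove it directly, allowing for the uniqueness rules of $\tau(\Pi_i)$ that reach outside $L_i$.

Sampling in causal order is the logic sampling of Henrion (1988). Probability trees underlie the account of causality in Shafer (1996) and the semantics of CP-logic (Vennekens et al. 2009). Rückschloß and Weitkämper (2026) prove a related marginalization property for stratified ProbLog programs, whose randomness is confined to independent facts.

Balai (2017) and Balai, Gelfond and Zhang (2019) revise P-log and give a different sufficient condition for coherency. We did not have access to these two texts. We make no claim about their class of programs, and claim no priority for the corrections in Section 4.3.

## 6 Conclusion

With the leveling conditions of Definition 5, the weights of a causally ordered, unitary program form the distribution of a simple sampling process. For programs without observations and actions, coherency follows by inspecting one step of that process. It persists when observations and actions are added, as long as the probability function remains defined.

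## Appendix I: Proofs

We need two properties of the sets $L_i$.

- **(L1)** If the head of a regular rule or a uniqueness rule lies in $L_i$, then so do its body literals.
- **(L2)** The literals of $a_i$ lie in $L_{i+1}\setminus L_i$. The body literals of its selection rules and probability atoms lie in $L_i$.

Property (L1) is transitivity of dependency. For (L2), clause 3 of Definition 5 puts every literal of rank less than $|a_i|$ in $L_i$. Now use clauses 1 and 2 and reflexivity of dependency.

**Lemma 1 [Splitting].** Let $1\le i\le n$.

(a) Every world $W$ of $\Pi_{i+1}$ contains exactly one world $V$ of $\Pi_i$, and $V\cap L_i=W\cap L_i$.

(b) If $V$ is a world of $\Pi_i$, then the worlds of $V\cup\Pi_{i+1}$ are the worlds of $\Pi_{i+1}$ that contain $V$.

**Proof.** Write $R=\tau(\Pi_i)$, $Q=\tau(\Pi_{i+1})$ and $L=L_i$. Call a rule *low* if all its literals lie in $L$. By (L2), a selection rule for $a_j$ belongs to $\Pi_i$ exactly when $j<i$, and in that case so does any action on $a_j$. Together with (L1), this shows that:

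- $R\subseteq Q$;
- every rule of $Q$ with a head literal in $L$ is a low rule of $R$;
- every rule of $R$ is low or is a uniqueness rule.

Minimality of answer sets now gives two facts.

(A) *Let $W$ be an answer set of $F\cup Q$, where $F$ is a set of facts. If $X$ is a model of $R^W$ and $F\subseteq X\subseteq W$, then $X\cap L=W\cap L$, and hence $R^X=R^W$.*

Indeed, put $Z=X\cup(W\setminus L)$. This set agrees with $X$ on $L$, so it satisfies the rules of $Q^W$ with a head literal in $L$. If it satisfies the body of any other rule of $Q^W$, then so does $W$. A head literal of that rule then lies in $W\setminus L\subseteq Z$. So $Z$ is a model of $F\cup Q^W$, and $Z=W$.

(B) *If $V$ is an answer set of $R$ and $X$ is a model of $R^V$ with $X\cap L\subseteq V$, then $V\subseteq X$.*

Indeed, $X\cap V$ agrees with $X$ on $L$, so it satisfies the low rules of $R^V$. It satisfies the uniqueness rules because both $X$ and $V$ do. So $X\cap V=V$.

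For (a), note that $W$ is a model of $R^W$, and choose a minimal model $V\subseteq W$ of $R^W$. By (A) with $F=\emptyset$, the set $V$ agrees with $W$ on $L$ and $R^V=R^W$. So $V$ is an answer set of $R$. Any answer set $V'\subseteq W$ of $R$ is a model of $R^W\subseteq R^{V'}$. Then (B) gives $V\subseteq V'$, and minimality of $V'$ gives $V'=V$.

For (b), an answer set of $Q$ containing $V$ is clearly an answer set of $V\cup Q$. Conversely, let $W$ be an answer set of $V\cup Q$. Since $R^W\subseteq R^V$, fact (A) applies with $F=X=V$, giving $V\cap L=W\cap L$ and $R^V=R^W$. By (B), every model $X\subseteq W$ of $Q^W$ contains $V$, and therefore equals $W$. So $W$ is an answer set of $Q$. □

Call a world of $\Pi_{i+1}$ that contains the world $V$ of $\Pi_i$ a *successor* of $V$.

**Lemma 2 [Successors].** Let $\Pi$ be causally ordered and let $V$ be a world of $\Pi_i$, where $i\le n$. If $a_i$ is not active in $V$, then $V$ has exactly one successor. Otherwise, for each $y\in Y(V,a_i)$ exactly one successor $V[y]$ contains $a_i=y$, and there are no other successors.

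**Proof.** Everything except the last assertion is Definition 6 combined with Lemma 1(b). Let $a_i$ be active in $V$, and let $W$ be a successor of $V$. Since $W$ agrees with $V$ on $L_i$, it satisfies the premise of a selection rule for $a_i$.

If there is no action on $a_i$, the rules (1) give a value $y$ such that $W$ contains $a_i=y$ and $p(y)$. Then $p(y)\in V$, so $y\in Y(V,a_i)$ and $W=V[y]$.

If $\Pi$ contains $do(a_i=z)$, then every successor contains $a_i=z$. In particular each $V[y]$ does, so $Y(V,a_i)=\{z\}$ and $W=V[z]$. □

**Proof of Theorem 1.**

*The process.* If $a$ is active in a world $W$ of $\Pi$, then the numbers $P(W,a=y)$ form a probability distribution on $Y(W,a)$. When there is an action on $a$, they are uniform. Otherwise, by (C1)–(C3), the values summed in Definition 7 are exactly the assigned probabilities. Their sum is at most $1$, and any remainder goes to the unassigned outcomes.

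Let $V$ be a world of $\Pi_i$. By Lemmas 2 and 1(a), repeatedly taking successors extends $V$ to a world $W$ of $\Pi$ that agrees with $V$ on $L_i$. By (L2), the outcomes of $a_i$ and their causal probabilities in $W$ depend only on $W\cap L_i$. We may therefore write $P(V,a_i=y)$ for $P(W,a_i=y)$.

Define a random sequence $W_1\subseteq\dots\subseteq W_{n+1}$, starting from the unique world $W_1$ of $\Pi_1$.

- If $a_i$ is not active in $W_i$, let $W_{i+1}$ be its only successor.
- Otherwise, let $W_{i+1}=W_i[y]$ with probability $P(W_i,a_i=y)$.

*The distribution of $W_{n+1}$.* By Lemma 1(a), each world $W$ of $\Pi$ ends exactly one chain of successors starting at $W_1$, and the $i$th member of this chain agrees with $W$ on $L_i$. By Lemma 2, step $i$ of the chain has probability $1$ if $a_i$ is not active in $W$. Otherwise it has probability $P(W,a_i=y)$, where $y$ is the value of $a_i$ in $W$. Multiplying,
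$$\Pr(W_{n+1}=W)=\hat\mu(W).$$
Hence the weights sum to $1$, and $P_\Pi$ is the distribution of $W_{n+1}$.

*Equation (2).* Let $a=a_i$, and let $E$ be the set of worlds of $\Pi_i$ that satisfy $B\cup K$. By (L2), the world $W_{n+1}$ satisfies $B\cup K$ exactly when $W_i\in E$. For each $V\in E$, condition (C3) gives $y\in Y(V,a_i)$, and the given probability atom makes $P(V,a_i=y)=v$. The value chosen for $a_i$ at step $i$ is its value in $W_{n+1}$. Therefore
$$P_\Pi(B\cup K\cup\{a_i=y\})=\sum_{V\in E}\Pr(W_i=V)\,v=v\,P_\Pi(B\cup K).\qquad\square$$

**Proof of Theorem 2.** Apply Theorem 1 to $\Pi'$, which has no actions. Adding $obs(B)\cup obs(K)$ discards the worlds that fail $B\cup K$ and leaves the other weights unchanged. So, when $P_{\Pi'}(B\cup K)\ne0$,
$$P_{\Pi'\cup obs(B)\cup obs(K)}(a=y)=\frac{P_{\Pi'}(B\cup K\cup\{a=y\})}{P_{\Pi'}(B\cup K)}=v.$$
Finally, $P_\Pi$ is defined: by Theorem 1 if $\Pi=\Pi'$, and by hypothesis otherwise. □
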